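# Propagation, Correlation, and Hidden Causes: A Converse to Exact Belief Propagation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

*A tree of hidden causes allows beliefs to be updated by short local messages. We prove a converse for finite-valued variables. The processors may be nonlinear, may use feedback, and may be tailored to the distribution. We assume only that, for all soft evidence in some open box, every equilibrium displays the correct beliefs, and that some equilibrium varies continuously with the evidence.*

*The first part of the paper determines how long the messages must be. Let $h$ be the rank, under generic evidence, of the matrix of pairwise covariances across a cut. At least $2h$ real numbers must cross the cut. On a tree, and near generic evidence, this bound is attained on all links at once.*

*The second part shows that these pairwise covariances control the entire joint distribution. The probability table across the cut has rank at most $2^{13h}$, whatever the number of variables and values, and rank $2^h$ does occur. Hence, if a tree with $L$ links propagates exactly with $c$ numbers per link, the distribution decomposes along that tree into hidden variables with $2^{O(c)}$ values and signed weights. It also lies within $\varepsilon$ of a genuine probabilistic tree whose hidden variables have $(3L/\varepsilon)^{2^{O(c)}}$ values. For $c\le 3$, genuine two-valued hidden variables represent it exactly. For $c=4$, no bounded number of values does so in general.*

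## 1. Introduction

Why should a reasoner want hidden causes? Pearl's answer [18] is computational. The first half of his paper shows that a tree-structured network can be updated by autonomous processors that trade a few numbers with their neighbors. The second half proposes this advantage as the reason causal models are sought, and asks when dummy variables can turn a given distribution into a tree.

The explanation has a gap. It shows that hidden causes suffice for local updating, but not that they are needed. Cleverer processors might update some quite different kind of distribution just as cheaply. There are reasons to expect so: a real number holds unboundedly many bits, processors need not be linear, and feedback can shorten messages exponentially. This paper closes the gap for exact updating of discrete variables.

Earlier necessity results address other questions. Chandrasekaran, Srebro and Harsha [4] show, under complexity assumptions, that worst-case inference is hard on graphs of large treewidth. Jain et al. [14] show that messages with a bounded number of bits lose statistical power on trees. Work on finite-dimensional filters [7] characterizes models that admit a finite statistic passed forward in time. We consider one fixed distribution, with no graph given, and arbitrary two-way communication.

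### 1.1. Propagation schemes

Let $P$ be a distribution of finite-valued variables $X_1,\dots,X_n$. *Evidence* is a vector $\lambda$ of positive numbers, where $\lambda_{ia}$ is the likelihood of an observation given $X_i=a$. This is the virtual evidence of [18]. Put

$$Z(\lambda)=\sum_{a_1,\dots,a_n}P(a_1,\dots,a_n)\prod_i\lambda_{ia_i},\qquad \varphi=\log Z .$$

The polynomial $Z$ is *multi-affine*: it has degree at most one in each coordinate. Posterior beliefs and covariances are derivatives of $\varphi$ (cf. [6]). For $i\ne j$,

$$\mathrm{BEL}(X_i=a)=\lambda_{ia}\frac{\partial\varphi}{\partial\lambda_{ia}},\qquad 
\mathrm{Cov}_\lambda(1_{X_i=a},1_{X_j=b})=\lambda_{ia}\lambda_{jb}\frac{\partial^2\varphi}{\partial\lambda_{ia}\partial\lambda_{jb}} .\tag{1}$$

A *box* is a product of nonempty open intervals of positive numbers, one for each coordinate of $\lambda$.

**Definition 1.1.** A *scheme* is a finite graph of processors, with each variable assigned to one processor. Each link $e$ carries a vector in $\mathbb R^{c_e}$ that both ends can see. Its *capacity* $c_e$ counts both directions. Each processor imposes an arbitrary constraint relating the evidence on its own variables, the vectors on its own links, and the beliefs it displays for its own variables. An *equilibrium* for $\lambda$ is a choice of vectors and displayed beliefs that satisfies every constraint.

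The scheme has *error at most $\eta$* on a box $\Omega$ if

(a) for every $\lambda\in\Omega$, every equilibrium displays beliefs within $\eta$ of the true ones, and

(b) an equilibrium can be chosen for each $\lambda\in\Omega$ so that its link vectors depend continuously on $\lambda$.

It is *exact* on $\Omega$ if this holds with $\eta=0$.

The definition covers fixed-point iterations. It also covers finite dialogues, by taking the link vector to be the transcript. Without condition (b), all the evidence could be packed into the digits of one number.

### 1.2. Hidden causes and two measures of dependence

**Definition 1.2.** Let $T$ be a tree with the variables assigned to its nodes. A *decomposition of $P$ along $T$ with $k$ values* is an identity

$$P(a_1,\dots,a_n)=\sum_{w}\prod_{v}\psi_v(a_v,w_v).\tag{2}$$

Here $w$ assigns one of $k$ values to each link, $a_v$ lists the values of the variables at node $v$, and $w_v$ lists the values on the links at $v$. The decomposition is *signed* if the tables $\psi_v$ are real, and *nonnegative* if they are nonnegative.

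In the nonnegative case each link variable is a genuine hidden cause: it makes the two sides of its link conditionally independent. Grouping the link variables at each node gives a tree-structured belief network. In either case, the sum-product rules compute all beliefs in two sweeps, with $k$ numbers in each direction, for all evidence.

Split the variables into a set $A$ and its complement $B$. Write $\lambda=(x,y)$ for the evidence on the two sides. We compare two numbers.

- The *table rank* $r(A)$ is the rank of $P$ written as a matrix, with the configurations of $A$ as rows and those of $B$ as columns. Equivalently, it is the least number of terms in an identity $Z=\sum_j p_j(x)q_j(y)$.
- The *correlation rank* $h(A)$ is the largest rank, over all evidence, of the matrix of covariances (1) with $X_i\in A$ and $X_j\in B$. Equivalently, it is the largest rank of $\partial_x\partial_y\varphi$.

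Evidence is *generic* if it attains $h(A)$ for every $A$. All evidence outside a proper algebraic subset is generic. For a link $e$ of a tree, $A_e$ denotes the variables on one side of $e$.

**Example 1.3.** Let $A$ consist of $d$ fair bits, and let $B$ be one $2^d$-valued variable that records them. Then $r=2^d$ and $h=d$. A dialogue of $2d$ numbers is exact: $A$ sends its $d$ likelihood ratios, and $B$ returns $d$ beliefs.

Suppose instead that $B$ must speak without listening. The beliefs at $A$, as functions of $x$, determine $y$ up to scale, so a continuous message needs $2^d-1$ numbers. Adding an independent mirror image of the example puts both sides in this position.

Thus a short message need not summarize the evidence on either side. This is what makes the converse difficult, since the message cannot simply be declared to be the hidden cause.

### 1.3. An outline and summary of results

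Our main result is the following.

**Theorem 1.4.** *For every $P$ and every box $\Omega$ there is an $\eta_0>0$ such that the following holds for every scheme with error below $\eta_0$ on $\Omega$, and in particular for every exact scheme. Write $k=2^{13\lfloor c/2\rfloor}$.*

*(a) Suppose a set of processors holds the variables $A$, and the links leaving it have total capacity $c$. Then $r(A)\le k$, and the mutual information between $A$ and $B$ is at most $\log_2 k$ bits. The network may have loops.*

*(b) Suppose the processors form a tree $T$ with $L\geq1$ links, each of capacity at most $c$. Then $P$ has a signed decomposition along $T$ with $k$ values. For $0<\varepsilon\le1$, some distribution $Q$ with $\|P-Q\|_1\le\varepsilon$ has a nonnegative decomposition along $T$ with at most $(3L/\varepsilon)^k$ values.*

*(c) If $c\le3$ in (b), then $P$ itself has a nonnegative decomposition along $T$ with two values.*

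So any exact scheme on a tree can be replaced by linear sum-product propagation, with messages whose length depends only on $c$. The replacement works for all evidence, even if the original worked only on a tiny box. Example 1.3 shows that the exponent in $k$ is optimal up to the constant 13. Example 3.5 shows that (c) fails for $c=4$.

Section 2 shows that the correlation rank measures the cost of propagation. Section 3 shows that it bounds the table rank, and then builds the hidden causes. That bound, Theorem 3.3, is the central step, and to our knowledge it is new.

## 2. Propagation

Throughout this section, we translate coordinates so that a chosen generic evidence vector is the origin. For a cut with correlation rank $h$, write $x=(s,x')$ and $y=(u,y')$. The *pivot* coordinates $s,u\in\mathbb R^h$ are chosen so that $\partial_s\partial_u\varphi$ is nonsingular at the origin.

### 2.1. A lower bound from pairwise correlations

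The argument here is classical in form. Splicing two equilibria is the method of Hurwicz [13] and of Mount and Reiter [16]. The rank of a mixed Hessian was introduced as a communication bound by Abelson [1]; see [3] for a recent treatment.

Let $h\ge1$, choose the origin in $\Omega$, and vary only $(s,u)$. Let $2\kappa$ be the least singular value of $\partial_s\partial_u\varphi$ at the origin. Choose a closed ball of radius $\rho$, inside $\Omega$, on which this matrix stays within $\kappa$ of its value at the origin in operator norm. Integrating along segments gives, on this ball,

$$|\partial_s\varphi(s,u)-\partial_s\varphi(s,-u)|\ge2\kappa|u|,\qquad
|\partial_u\varphi(s,-u)-\partial_u\varphi(-s,-u)|\ge2\kappa|s|.\tag{3}$$

Suppose a scheme with error at most $\eta$ sends fewer than $2h$ numbers across the cut. By (b) of Definition 1.1 and the Borsuk–Ulam theorem, two antipodal points $(s,u)$ and $(-s,-u)$ of the boundary sphere have equilibria that agree on all crossing links.

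Take the $A$-side of the first equilibrium and the $B$-side of the second. Every constraint is still satisfied, so this is an equilibrium for $(s,-u)$. The $A$-side therefore displays beliefs that are correct to within $\eta$ for both $(s,u)$ and $(s,-u)$. The $B$-side does the same for $(s,-u)$ and $(-s,-u)$.

Let $\ell>0$ be a lower bound for the untranslated evidence coordinates on the ball. By (1), both left sides in (3) are at most $2\eta\sqrt h/\ell$. One of $|s|,|u|$ is at least $\rho/\sqrt2$, so $\eta\ge\kappa\rho\ell/\sqrt{2h}$. Taking the minimum over the finitely many sets $A$ gives the following.

**Theorem 2.1.** *For every $P$ and $\Omega$ there is an $\eta_0>0$ with this property. In any scheme with error below $\eta_0$ on $\Omega$, the links leaving a set of processors that holds $A$ have total capacity at least $2h(A)$.*

### 2.2. Surrogate evidence

To match this bound, each side replaces its evidence by a *surrogate* that uses only its pivot coordinates. We write $\sigma$ for the evidence $x=(\sigma,0)$ and $\tau$ for $y=(\tau,0)$. Each surrogate must have the same effect as the true evidence on the pivot beliefs of the other side:

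$$\partial_u\varphi(\sigma,\tau)=\partial_u\varphi(x,\tau),\qquad
\partial_s\varphi(\sigma,\tau)=\partial_s\varphi(\sigma,y).\tag{4}$$

Near the origin, the implicit function theorem solves the first equation for $\sigma$ and the second for $\tau$:

$$\sigma=f(x,\tau),\qquad \tau=g(y,\sigma),\qquad\text{where}\quad f(0,\tau)=0,\quad g(0,\sigma)=0.\tag{5}$$

The functions $f$ and $g$ are analytic. The last two identities hold because $\sigma=0$ solves the first equation when $x=0$, and $\tau=0$ solves the second when $y=0$.

Matching the pivot beliefs turns out to match everything (see Appendix A).

**Lemma 2.2.** *For small $(x,y)$, equations (4) have a unique small solution $(\sigma,\tau)$, which is analytic in $(x,y)$. At this solution,*

$$Z(x,y)=\frac{Z(x,\tau)\,Z(\sigma,y)}{Z(\sigma,\tau)},\tag{6}$$

$$\partial_x\varphi(x,y)=\partial_x\varphi(x,\tau),\qquad \partial_y\varphi(x,y)=\partial_y\varphi(\sigma,y).\tag{7}$$

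Equation (6) is a nonlinear counterpart of the skeleton decomposition of a matrix [11]. Equations (4) resemble the moment matching of expectation propagation [15], but here they are exact.

### 2.3. An optimal scheme for trees

Let the processors form a tree, and choose pivots for every link. The message $m_{v\to v'}$ is a setting of the pivots on $v$'s side of the link $\{v,v'\}$. We regard it as an evidence vector that vanishes elsewhere. Processor $v$ combines its own evidence $\lambda_v$ with its incoming messages, which have disjoint supports:

$$\xi_v=\lambda_v+\sum_{v'\text{ adjacent to }v}m_{v'\to v}.$$

It displays the beliefs that $\xi_v$ induces on its own variables. To each neighbor $v'$ it sends

$$m_{v\to v'}=f(\xi_v-m_{v'\to v},\;m_{v'\to v}),\tag{8}$$

where $f$ is the function (5) for that link and direction. All messages are constrained to be small enough for Lemma 2.2 to apply.

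*Convergence.* With zero evidence, zero messages satisfy (8). Because $f(0,\tau)=0$, the derivative of $m_{v\to v'}$ with respect to the reverse message vanishes there. The Jacobian of the simultaneous update thus follows only paths that never turn back, so on a tree it is nilpotent. In a suitable norm, the update is then a contraction of a small ball for all small evidence. Its fixed point is continuous in the evidence.

*Correctness.* Take any equilibrium and any link $\{v,v'\}$. Write $\xi_v=(x,\tau)$ and $\xi_{v'}=(\sigma,y)$, where $\sigma,\tau$ are the two messages on the link. They satisfy (4).

Merge $v$ and $v'$ into one processor, whose combined evidence is $(x,y)$. By (7), the derivatives of $\varphi$ on $v$'s side are the same at $(x,y)$ as at $\xi_v$, and similarly for $v'$. The displayed beliefs and the conditions (4) on the other links depend on $\xi_v$ and $\xi_{v'}$ only through these derivatives. Hence they are all preserved. After every link has been merged, the combined evidence is $\lambda$, so the displayed beliefs were correct.

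**Theorem 2.3.** *For every tree of processors and every generic evidence vector, some box around that vector admits an exact scheme that sends $h(A_e)$ numbers in each direction on each link $e$. Iterating the local updates (8) from zero converges to its equilibrium. By Theorem 2.1, no exact scheme has a smaller capacity on any link.*

## 3. Structuring Hidden Causes

The correlation rank involves only pairs of variables. The table rank involves interactions of every order. We bound the second by the first in two steps. Section 3.1 shows that the Taylor expansion of $Z$ up to degree $t$ has a rank that grows slowly with $t$, regardless of the number of variables. Section 3.2 shows that degree $\log_2 r$ already reveals the whole rank $r$.

### 3.1. Expanding the equilibrium

By (5) and (6), at the equilibrium,

$$Z(x,y)=F(x,\tau)\,G(y,\sigma),\qquad F(x,\tau)=\frac{Z(x,\tau)}{Z(f(x,\tau),\tau)},\quad G(y,\sigma)=Z(\sigma,y).\tag{9}$$

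This looks like a single product, but the equilibrium depends on both $x$ and $y$. We remove that dependence with Good's multivariate form of Lagrange inversion [10, 8], stated as follows.

> Let $\gamma=(\gamma_1,\dots,\gamma_d)$ and $\Psi$ be formal power series in $z=(z_1,\dots,z_d)$ and some parameters. Suppose $\gamma$ vanishes when the parameters do. Then $z=\gamma(z)$ has a unique power series solution $z^*$, and
> $$\Psi(z^*)=\sum_{\nu\in\mathbb N^d}[z^\nu]\Big\{\Psi(z)\,\det\!\big(\mathrm{Id}-\partial_z\gamma\big)\,\gamma(z)^\nu\Big\}.$$

Here $[z^\nu]$ extracts a coefficient. The usual statement has $z_i=t_i\gamma_i(z)$. We may set $t_i=1$ because the term indexed by $\nu$ has order at least $|\nu|$ in the parameters.

Take $z=(\sigma,\tau)$, $\gamma=(f,g)$ and $\Psi=FG$, with parameters $(x,y)$. The hypothesis holds by (5). Expanding in principal minors and applying the Cauchy–Binet formula gives

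$$\det(\mathrm{Id}-\partial_z\gamma)=\det(\mathrm{Id}-\partial_\tau f\,\partial_\sigma g)=\sum_{|J|=|K|}(-1)^{|J|}\det(\partial_\tau f)_{JK}\,\det(\partial_\sigma g)_{KJ},$$

where $J,K\subseteq\{1,\dots,h\}$. Every factor now depends either on $(x,\tau)$ alone or on $(y,\sigma)$ alone. Extracting the coefficient of $\sigma^\alpha\tau^\beta$ therefore separates the two sides:

$$Z(x,y)=\sum_{\alpha,\beta\in\mathbb N^h}\ \sum_{|J|=|K|}(-1)^{|J|}\,U_{\alpha\beta JK}(x)\,V_{\alpha\beta JK}(y),\tag{10}$$

$$U_{\alpha\beta JK}=[\tau^\beta]\big\{F\,f^\alpha\det(\partial_\tau f)_{JK}\big\},\qquad
V_{\alpha\beta JK}=[\sigma^\alpha]\big\{G\,g^\beta\det(\partial_\sigma g)_{KJ}\big\}.$$

Both $f$ and $\partial_\tau f$ vanish at $x=0$. Hence $U_{\alpha\beta JK}$ has no terms of degree below $|\alpha|+|J|$. Likewise $V_{\alpha\beta JK}$ has none of degree below $|\beta|+|K|$.

Now discard all monomials of degree above $t$ in $x$ or above $t$ in $y$. At most $N^2$ terms of (10) survive, where $N$ is the number of pairs $(\alpha,J)$ with $|\alpha|+|J|\le t$. For $0<\theta<1$,

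$$N\le\sum_{\alpha,J}\theta^{|\alpha|+|J|-t}=\theta^{-t}\Big(\frac{1+\theta}{1-\theta}\Big)^h .$$

Choosing $\theta=9/10$ gives the following.

**Lemma 3.1.** *At generic evidence, the matrix of Taylor coefficients of $Z$ of degree at most $t$ in $x$ and at most $t$ in $y$ has rank at most $(100/81)^t\,19^{2h}$.*

### 3.2. From correlation rank to table rank

So far we have used only that $Z$ is analytic. Multi-affinity enters through the next lemma, proved in Appendix B.1.

**Lemma 3.2.** *Let $\mathcal L$ be an $r$-dimensional space of multi-affine polynomials. At every point outside a proper algebraic subset, each member of $\mathcal L$ is determined by its Taylor coefficients of degree at most $\log_2 r$.*

Write $Z=\sum_{j=1}^r p_j(x)q_j(y)$ with $r=r(A)$. The $p_j$ can be taken multi-affine and linearly independent, and so can the $q_j$. Choose generic evidence at which Lemma 3.2 applies to both spans, and put $t=\lfloor\log_2r\rfloor$.

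Truncated at degree $t$, both families remain independent. The matrix in Lemma 3.1 therefore has rank exactly $r$. Since $(100/81)^3<2$,

$$r\le(100/81)^t\,19^{2h}\le r^{1/3}\,19^{2h},\qquad\text{and so}\qquad r\le19^{3h}\le2^{13h}.$$

For the opposite direction, observe that

$$\begin{pmatrix}Z&\partial_yZ\\ \partial_xZ&\partial_x\partial_yZ\end{pmatrix}$$

is a sum of $r$ matrices of rank at most one. The Schur complement of its corner entry is $Z\,\partial_x\partial_y\varphi$, so $h+1\le r$. Appendix B.2 treats $h=1$ separately. Together these give our central inequality.

**Theorem 3.3.** *For every distribution of finite-valued variables and every set $A$ of them,*

$$h(A)+1\;\le\;r(A)\;\le\;2^{13\,h(A)}.$$

*If $h(A)\le1$, then $r(A)=h(A)+1$.*

Theorems 2.1 and 3.3 prove the rank bound in Theorem 1.4(a).

The information bound follows by an argument of Shannon [19]. Fix the conditional distributions of $B$ given $A$, and vary the distribution of $A$ while keeping that of $B$ unchanged. The admissible choices form a polytope defined by nonnegativity and at most $r$ independent equations. Mutual information is affine on this polytope, so it is largest at a vertex. A vertex gives positive weight to at most $r$ configurations of $A$, and there the information is at most $\log_2r$.

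### 3.3. A construction of the hidden causes

It remains to turn rank bounds into decompositions. The ingredients are standard. The signed case is the hierarchical tensor format [12], which has also been used for quasiprobabilistic networks [2]. The rank-two case rests on an observation about nonnegative matrices [5]. We give the construction in full.

Suppose $r(A_e)\le k$ on every link. We use induction on the number of links, the case of a single node being trivial. Choose a leaf $v$. Let $a$ range over the configurations of the variables at $v$, and $b$ over those of all other variables. We shall replace $a$ by a hidden variable $w$, assign $w$ to the neighbor of $v$, and delete $v$.

*Signed weights.* Choose at most $k$ configurations $a_w$ whose rows form a basis of the row space of $P(a,b)$. Then

$$P(a,b)=\sum_w\psi_v(a,w)\,P'(w,b),\qquad P'(w,b)=P(a_w,b),$$

for some real table $\psi_v$. Across any remaining link, the matrix of $P'$ is a submatrix of that of $P$. Its rank is therefore at most $k$, and the induction continues with the real table $P'$.

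*Nonnegative weights.* For $P(a)>0$, let $\nu_a=P(\cdot\mid a)$. Suppose we have representatives $a_w$ and probabilities $\pi(w\mid a)$, with $\pi(w\mid a_w)=1$, such that

$$\Big\|\nu_a-\sum_w\pi(w\mid a)\,\nu_{a_w}\Big\|_1\le\delta\quad\text{for all such }a.\tag{11}$$

Define

$$p(w)=\sum_aP(a)\pi(w\mid a),\qquad P'(w,b)=p(w)\,\nu_{a_w}(b),\qquad \psi_v(a,w)=\frac{P(a)\pi(w\mid a)}{p(w)},$$

with $\psi_v(a,w)=0$ when $P(a)=0$. Then $P'$ is a distribution, and $\psi_v$ is a conditional distribution of $a$ given $w$. By (11), $\sum_w\psi_v(a,w)P'(w,b)$ is within $\delta$ of $P$.

Across any remaining link, $P'$ is a rescaled submatrix of $P$, so the ranks stay at most $k$. Applying a conditional distribution never increases $\ell_1$ distance. The total error after $L$ steps is thus at most $L\delta$.

There are two ways to satisfy (11).

(i) Choose a maximal set of the $\nu_a$ at pairwise distances greater than $\delta=\varepsilon/L$, and let $\pi$ send each $a$ to a nearest representative. The $\nu_a$ lie in the unit ball of a normed space of dimension at most $k$. Comparing volumes shows that there are at most $(1+2/\delta)^k\le(3L/\varepsilon)^k$ representatives.

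(ii) If $k\le2$, the $\nu_a$ lie on a line. Each is a mixture of the two extreme ones, so (11) holds with $\delta=0$ and at most two representatives.

**Theorem 3.4.** *Suppose $r(A_e)\le k$ on each of the $L\geq1$ links of a tree. Then $P$ has a signed decomposition along that tree with $k$ values. For $0<\varepsilon\le1$, it is within $\varepsilon$ in $\ell_1$ of a distribution having a nonnegative decomposition with at most $(3L/\varepsilon)^k$ values. If $k\le2$, it has an exact nonnegative decomposition with two values.*

Parts (b) and (c) of Theorem 1.4 now follow from Theorems 2.1, 3.3 and 3.4. For (c), note that $c\le3$ forces $h(A_e)\le1$.

Signed decompositions are known to be more economical than nonnegative ones [9]. The difference appears as soon as $c=4$.

**Example 3.5.** Let $n$ be even, let the variables be binary, and let

$$P(a_1,\dots,a_n)\propto\Big(\sum_ia_i-\frac n2\Big)^2 .$$

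Every cut has $r\le3$, and hence $h\le2$. By Theorem 2.3, every tree supports an exact scheme of capacity at most 4 on some box.

Now take any tree with degrees at most three and at most one variable per node. Some link cuts off $d$ variables, where $(n-1)/3\le d\le n/2$. For $0\le i,j\le d$, choose a row with $i$ ones and a column with $n/2-j$ ones. The entries are proportional to $(i-j)^2$, so these $d+1$ rows have different sets of zeros.

In a sum of $k$ nonnegative products, the zeros of a row are determined by which of its $k$ row factors vanish. Hence $2^k\ge d+1$. Every exact nonnegative decomposition along such a tree needs at least $\log_2(n/3)$ values.

### 3.4. Finding the tree from pairwise correlations

Pearl recovers a binary latent tree from equalities of the form $\rho_{13}\rho_{24}=\rho_{14}\rho_{23}$, on the assumption that the tree exists [18, Section 3.4]. These equalities cannot establish existence. Pairwise independent variables satisfy them whatever their higher-order structure.

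Under generic evidence they can. For binary variables, the equalities across a cut, written in terms of covariances, say exactly that $h\le1$. By Theorems 3.3 and 3.4, they hold across every link of a tree if and only if $P$ has a nonnegative two-valued decomposition along it. This class is somewhat wider than Pearl's, since the hidden variables sit on links and the tables at the nodes are unrestricted.

The same single covariance matrix also serves for many-valued causes. Evidence drawn from a density is generic with probability one. The function $h(A)$ is then the rank of an off-diagonal block of one symmetric matrix, so it is symmetric, submodular and integer-valued. For such functions and each fixed $d$, the algorithm of Oum and Seymour [17] finds a branch decomposition of width at most $d$, or reports that none exists, in polynomial time.

**Corollary 3.6.** *Fix $d$, and consider trees whose leaves are the variables and whose internal nodes have degree three. Given the exact pairwise covariances under one generic evidence vector, polynomially many arithmetic operations suffice to do one of the following:*

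*(a) find such a tree along which $P$ has a signed decomposition with $2^{13d}$ values; or*

*(b) establish that no such tree supports an exact scheme of capacity $2d+1$ per link, or a decomposition with $d+1$ values.*

The corollary produces the tree. The tables $\psi_v$ require further access to $P$.

### 3.5. Conclusions and open questions

Along any tree, three properties are equivalent up to the size of the bounds: exact propagation with bounded messages, bounded correlation ranks, and a signed decomposition with a bounded number of values. Each implies approximation by genuine hidden causes with polynomially many values. Nonlinearity and feedback can shorten the messages exponentially, but they do not enlarge the class of distributions that bounded messages can serve. In networks with loops, the capacity of each cut still limits the dependence across it.

The results have limitations. The tolerance $\eta_0$ depends on $P$ and $\Omega$, so we have not shown that a scheme with a fixed error, such as one percent, implies hidden causes. The optimal scheme of Theorem 2.3 is guaranteed only on a small box, and we have not bounded the work done inside its processors.

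Two quantitative questions remain open. The first is whether $r\le2^h$ always holds, which Example 1.3 would make sharp. The second is whether the exponent $2^{O(c)}$ in the approximate decomposition can be reduced to $O(c)$. A hidden cause would then need about as many bits as the messages themselves do at finite precision.

## Appendix A. Derivation of the Surrogate Identities

We prove Lemma 2.2. Put

$$E(x,y,\sigma,\tau)=\varphi(x,\tau)+\varphi(\sigma,y)-\varphi(\sigma,\tau).$$

Equations (4) say that $E$ is stationary in $(\sigma,\tau)$. They hold at the origin. There the Hessian of $E$ in $(\sigma,\tau)$ has zero diagonal blocks, and its off-diagonal blocks are $-\partial_s\partial_u\varphi$ and its transpose. This Hessian is nonsingular, so there is a unique small solution, analytic in $(x,y)$.

Let $\Phi(x,y)$ be the value of $E$ at this solution. By stationarity,

$$\partial_x\Phi(x,y)=\partial_x\varphi(x,\tau),\qquad \partial_y\Phi(x,y)=\partial_y\varphi(\sigma,y).\tag{A.1}$$

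Both (6) and (7) will follow once we show that $\Phi=\varphi$.

Since $\partial_s\partial_u\varphi$ is nonsingular, we may use $(x,p,y')$ as analytic coordinates near the origin, where $p=\partial_s\varphi$. The matrix $\partial_x\partial_y\varphi$ has rank at most $h$, and its $h$ rows indexed by $s$ are independent. So, for fixed $x$, the differential of each component of $\partial_{x'}\varphi$ is a combination of the differentials of the components of $p$. In the new coordinates, $\partial_{x'}\varphi$ therefore does not depend on $y'$:

$$\partial_{x'}\varphi=H(x,\partial_s\varphi)\tag{A.2}$$

for an analytic function $H$. Evaluating (A.2) at $(x,\tau)$ and using (A.1) shows that $\Phi$ satisfies the same equation.

When $x'=0$, the first equation of (4) is solved by $\sigma=s$. Then $E=\varphi(x,y)$, so the difference $D=\Phi-\varphi$ vanishes at $x'=0$. Subtracting the two instances of (A.2) gives

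$$\partial_{x'}D=M\,\partial_sD$$

for an analytic matrix $M$.

Suppose every monomial of $D$ has degree at least $j\ge1$ in $x'$. The same is then true of $\partial_sD$, and hence of $\partial_{x'}D$. So every monomial of $D$ has degree at least $j+1$ in $x'$. By induction, $D=0$. ∎

## Appendix B. Two Properties of Multi-affine Polynomials

### B.1. Proof of Lemma 3.2

For a point $z$ and an integer $j$, let $\mathcal L_j(z)$ consist of the members of $\mathcal L$ with no Taylor terms of degree below $j$ at $z$. It is the kernel of a matrix whose entries are polynomials in $z$. Only finitely many $j$ matter. Outside a proper algebraic subset, all these matrices have their maximal rank. Fix such a point $z^0$.

Let $j$ be the largest integer for which $\mathcal L_j(z^0)$ contains a nonzero polynomial $q$. We must show that $2^j\le r$. The expansion of $q$ contains a monomial $\prod_{i\in J}(\zeta_i-z^0_i)$ with $|J|=j$, where $\zeta$ is the argument of $q$.

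The kernel $\mathcal L_j(z)$ has constant dimension near $z^0$, so it varies continuously. For $z$ near $z^0$, it therefore contains a polynomial $q_z$ whose expansion at $z$ has a nonzero coefficient on $\prod_{i\in J}(\zeta_i-z_i)$.

Let $\Lambda$ be the affine subspace of points that agree with $z^0$ outside $J$, and take $z\in\Lambda$. The restriction of $q_z$ to $\Lambda$ is multi-affine in $j$ variables and has no terms of degree below $j$ at $z$. It is thus a nonzero multiple of $\prod_{i\in J}(\zeta_i-z_i)$.

Let each $z_i$, $i\in J$, take two distinct values near $z_i^0$. This gives $2^j$ linearly independent restrictions of members of $\mathcal L$. Hence $2^j\le r$. ∎

### B.2. Correlation rank one

The case $h=0$ is covered by $r\le2^{13h}$. Let $h=1$, so that $s$ and $u$ are single coordinates.

Fix a small $x$ and let $y$ run along the $u$-axis. The functions $Z$, $\partial_sZ$ and $\partial_{x'_i}Z$ are affine in $u$. The first two are linearly independent, because $\partial_s\partial_u\varphi\ne0$. On this axis, therefore,

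$$\partial_{x'_i}Z=\alpha_i(x)\,Z+\beta_i(x)\,\partial_sZ\tag{B.1}$$

with analytic coefficients $\alpha_i,\beta_i$.

Comparing with (A.2) gives $H_i(x,p)=\alpha_i(x)+\beta_i(x)p$ on an interval of values of $p$. By analyticity, this holds for all nearby $p$. So (B.1) holds for all small $y$.

Differentiating (B.1) in $s$ and using $\partial_s^2Z=0$ gives

$$\partial_{x'_i}\partial_sZ=(\partial_s\alpha_i)\,Z+(\alpha_i+\partial_s\beta_i)\,\partial_sZ .$$

Thus every $x$-derivative of the pair $(Z,\partial_sZ)$ is a linear function of that pair, with coefficients independent of $y$. Integrating along the segment from $0$ to $x$ shows that $Z(x,\cdot)$ is a linear combination of $Z(0,\cdot)$ and $\partial_sZ(0,\cdot)$.

The polynomials $Z(x,\cdot)$, for small $x$, span a space of dimension $r$. Hence $r\le2$. ∎
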